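\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\transpose}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\RMOSS}{\texttt{ResistanceMOSS}}

\title{Minimax Regret of Spectral Bandits on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

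\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constant factors, the minimax regret of bandit problems whose mean rewards are smooth on a given weighted graph. The result holds for every graph, every smoothness level and every horizon. It says that a spectral bandit is as hard as the Lipschitz bandit whose metric is the square root of the effective resistance. Earlier bounds were tight only on special graphs or only up to logarithmic factors. We prove the same characterization for total variation, for all $p$-Laplacian energies and for hypergraph energies, with constants that do not depend on $p$. The lower bound can be phrased as a zero-sum game between sampling proportions and mixtures of alternative signals. A nearly optimal mixture is provided by a new nonlinear analogue of Foster's theorem on electrical networks. We also obtain the rates for simple regret and for adversarial and heavy-tailed rewards, and we show that no function of the Laplacian eigenvalues can characterize the regret.
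\end{abstract}

\section{Introduction}

Consider a learner who chooses, in each round $t=1,\dots,T$, an arm $A_t$ from a set $\cA$ of $K\ge2$ arms, and observes the reward $\mu_{A_t}$ plus independent noise. The arms are the vertices of a known graph with weights $w_{a,b}\ge0$ and Laplacian $\cL$. The unknown signal $\mu$ satisfies
\begin{equation}\label{eq:lap}
\mu\transpose\cL\mu=\sum_{\{a,b\}}w_{a,b}(\mu_a-\mu_b)^2\le R^2
\end{equation}
for a known $R>0$. Write $\mu_*\triangleq\max_{a\in\cA}\mu_a$. The \emph{minimax regret} and the \emph{minimax simple regret} of a class $\cM$ of signals are
\[
\Reg_T(\cM)\triangleq\inf\sup_{\mu\in\cM}\E_\mu\sum_{t=1}^T(\mu_*-\mu_{A_t}),
\qquad
\Sim_T(\cM)\triangleq\inf\sup_{\mu\in\cM}\E_\mu[\mu_*-\mu_{\hat A}],
\]
where the infima are over all randomized strategies and $\hat A$ is an arm recommended after round $T$. Without structure, the regret is of order $\min\{T,\sqrt{KT}\}$. We ask what replaces this rate on a given graph.

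This model is the \emph{spectral bandit} of Valko et al.~\cite{valko14}. They proved a regret bound of order $\sqrt{d_{\rm eff}T}$, up to logarithms, where the effective dimension $d_{\rm eff}$ is computed from the eigenvalues of $\cL$. Koc\'ak et al.~\cite{kocakjmlr} refined this quantity and constructed, for each of its values, one graph on which $\sqrt{d_{\rm eff}T}$ is also a lower bound. For best-arm identification, Koc\'ak and Garivier~\cite{kg20} gave an asymptotically optimal strategy, and Thaker et al.~\cite{thaker} gave guarantees in terms of resistance distances that are nearly tight on particular families of problems.

A spectral bandit is also a kernel bandit, and the best bounds for an arbitrary graph come from that literature. Ma and Scarlett~\cite{ma26} recently proved a lower bound for every kernel, in terms of an effective dimension $d_T$ defined by optimal design. It matches the upper bounds of~\cite{valko13,camilleri} up to logarithmic factors, and they remove these factors for some kernels on a Euclidean cube.

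However, this leaves the order of the minimax regret undetermined on a general graph. Moreover, kernel methods need a quadratic constraint. They do not cover other standard notions of smoothness, such as total variation, $p$-Laplacian energies and energies on hypergraphs. For these we know of no earlier characterization on general graphs.

\subsection{Our Contributions}

Our lower bound can be phrased in the game-theoretic language of~\cite{kg20}, which builds on~\cite{degenne}. There, each alternative signal is replaced by its vector of divergences, these vectors are convexified, and the unconstrained game is solved by a mixture whose coordinates are all equal. A similar mixture appears in regret minimization. Under a smoothness constraint the difficulty is to find many admissible alternatives whose mixture is small on every arm, although the constraint forces each of them to spread over part of the graph.

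\paragraph{Contribution 1:} an explicit formula for the minimax regret and simple regret, up to universal constants, for every graph or hypergraph and every exponent $p\in[1,\infty]$ (Theorem~\ref{thm:main}). The formula extends to adversarial and heavy-tailed rewards (Theorem~\ref{thm:other}). For regularized Laplacian kernels it gives the upper bound $O(\sqrt{Td_T})$ with no logarithm (Proposition~\ref{prop:dT}).

\paragraph{Contribution 2:} an isolation theorem (Theorem~\ref{thm:iso}). If every two points of a set can be separated by a smooth function, then all the points can be isolated by functions with disjoint supports that are, on average, equally smooth up to a constant. The constant depends neither on the number of points nor on $p$.

\medskip
Several ingredients are known. Playing on a net is the standard approach to Lipschitz bandits~\cite{ksu}, and it is combined with MOSS in~\cite{ma26}. Covers in resistance metrics were used for online graph labelling by Herbster and Lever~\cite{herbster}. On a Euclidean cube, Singh~\cite{singh} showed that Besov classes have the bandit rates of the H\"older classes that contain them. What is new here is that a net is optimal on every graph, with no geometric assumption.

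\subsection{Assumptions}

The noise is standard Gaussian, except in Section~\ref{sec:other}, and the means lie in $[-1,1]$. The learner knows $T$ and the class of signals. Signals are defined on a finite set $V\supseteq\cA$, so that some vertices need not be playable.

Smoothness is measured by a seminorm $\norm{\cdot}$ on $\mathbb R^V$ that vanishes on constants. Let $\vee$ and $\wedge$ denote pointwise maximum and minimum. We assume that, for some $p\in[1,\infty)$, the \emph{energy} $\cE\triangleq\norm{\cdot}^p$ is submodular:
\begin{equation}\label{eq:sub}
\cE(f\vee g)+\cE(f\wedge g)\le\cE(f)+\cE(g)\qquad\text{for all }f,g.
\end{equation}
This is the lattice axiom of nonlinear Dirichlet forms~\cite{cipriani}. We also allow $p=\infty$, in which case the assumption is that $\norm{f\vee g}$ and $\norm{f\wedge g}$ are at most $\max\{\norm f,\norm g\}$.

The main example is a weighted hypergraph with
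\[
\cE(f)=\sum_e w_e\,\delta_e(f)^p,\qquad \delta_e(f)\triangleq\max_{a\in e}f_a-\min_{a\in e}f_a,
\]
or $\norm f=\max_e w_e\delta_e(f)$ when $p=\infty$. Indeed, $\delta_e(f\vee g)$ and $\delta_e(f\wedge g)$ are each at most $\max\{\delta_e(f),\delta_e(g)\}$, and their sum is at most $\delta_e(f)+\delta_e(g)$. Since $x^p$ is convex and increasing, \eqref{eq:sub} follows. On a graph, $p=1$ gives total variation and $p=2$ gives~\eqref{eq:lap}, which we call the \emph{Laplacian setting}.

Fix any vertex $o\in V$ and let
\[
\cM_R\triangleq\{\mu\in[-1,1]^V:\norm\mu\le R\},\qquad
\cM_R^o\triangleq\{\mu\in\cM_R:\mu_o=0\}.
\]
The second class covers the regularized constraint $\mu\transpose(\cL+\gamma I)\mu\le R^2$ of~\cite{valko14}: add a non-playable vertex $o$ and join it to every arm with weight $\gamma$.

\subsection{Paper Structure}

Section~\ref{sec:minimax} states the main theorem and proves its lower bound, first in the Laplacian setting and then in general. Section~\ref{sec:algo} gives the matching algorithm and treats other reward models. Section~\ref{sec:graph} evaluates the formula on examples and compares it with the two effective dimensions.

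\section{Minimax Regret}\label{sec:minimax}

Define
\[
\rho(a,b)\triangleq\sup\{f_a-f_b:\norm f\le1\}\in[0,\infty],\qquad
d(a,b)\triangleq\min\{2,\,R\rho(a,b)\}.
\]
Then $d$ is a metric on $V$. In the Laplacian setting, $\rho(a,b)^2$ is the effective resistance between $a$ and $b$, by the Dirichlet principle. Every signal of $\cM_R$ belongs to the Lipschitz class
\[
\Lip\triangleq\{\mu\in[-1,1]^V:|\mu_a-\mu_b|\le d(a,b)\text{ for all }a,b\in\cA\}.
\]
For $1\le n<K$, let $s_n$ be the largest separation that $n+1$ arms can have, and let $\Psi_T$ be as follows:
\[
s_n\triangleq\max_{\substack{S\subseteq\cA\\|S|=n+1}}\ \min_{\substack{a,b\in S\\a\ne b}}d(a,b),
\qquad
\Psi_T\triangleq\max_{1\le n<K}\min\big\{Ts_n,\ \sqrt{nT}\big\}.
\]

\begin{theorem}\label{thm:main}
Let $C=4$ in the Laplacian setting and $C=3600$ in general. For every $R>0$, every $T\ge1$ and every class $\cM$ with $\cM_R^o\subseteq\cM\subseteq\Lip$,
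\[
\frac{\Psi_T}{4C}\ \le\ T\,\Sim_T(\cM)\ \le\ \Reg_T(\cM)\ \le\ 60\,\Psi_T .
\]
\end{theorem}

\begin{remark}
Thus the learner loses only a constant factor by keeping nothing of the constraint except its pairwise consequences. This is false for general convex symmetric classes. Affine functions of slope at most one on a fine grid of $[0,1]$ have regret $O(\sqrt T)$, since an endpoint is always optimal. The corresponding Lipschitz class has regret of order $T^{2/3}$.
\end{remark}

The middle inequality follows by recommending the arm played in a uniformly random round. The rest of the proof has three steps.

\paragraph{Step 1:} around well separated arms, we build smooth functions with disjoint supports.

\paragraph{Step 2:} we turn these functions into alternatives whose average divergence is small on every arm. This gives the lower bound.

\paragraph{Step 3:} we match the lower bound by playing on a net for $d$.

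\subsection{Lower Bound with the Laplacian Constraint}

We begin with the Laplacian, where Step 1 follows from classical facts about electrical networks. Step 2 is written so that it applies to every seminorm.

\subsubsection{Isolating Families - Laplacian Setting}

An \emph{isolating family} for $S\subseteq V$ is a family $(h^a)_{a\in S}$ of functions $V\to[0,1]$ that have pairwise disjoint supports and satisfy $h^a_a=1$. We say that the seminorm has \emph{isolation constant} $\kappa$ if the following holds. For every $s\in(0,\infty)$ and every nonempty $S\subseteq V$ with $\rho(a,b)\ge s$ for all distinct $a,b\in S$, there is an isolating family such that
\begin{equation}\label{eq:iso}
\Big(\frac1{|S|}\sum_{a\in S}\norm{h^a}^p\Big)^{1/p}\le\frac\kappa s .
\end{equation}
For $p=\infty$ the left side means $\max_a\norm{h^a}$.

\begin{lemma}\label{lem:foster}
In the Laplacian setting, $\sqrt8$ is an isolation constant.
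\end{lemma}

\begin{proof}
We may assume that the graph is connected. Otherwise we treat separately each component that meets $S$ and extend the functions by zero. Let $g^a$ equal $1$ at $a$, vanish on $S\setminus\{a\}$ and be harmonic outside $S$. By the maximum principle, $g^a\ge0$ and $\sum_{a\in S}g^a\equiv1$.

The Schur complement of $\cL$ onto $S$ is the Laplacian of a connected graph on $S$, with weights $c_{a,b}\ge0$. It has the same effective resistances, and its quadratic form is the energy of the harmonic extension~\cite{kron}. In particular, $\cE(g^a)=\sum_{b\ne a}c_{a,b}$. Foster's theorem~\cite{foster} for this graph states that
\[
\sum_{\{a,b\}\subseteq S}c_{a,b}\,\rho(a,b)^2=|S|-1 .
\]
Hence $\sum_a\cE(g^a)\le2|S|/s^2$. Put $h^a=(2g^a-1)\vee0$. At most one $g^a$ exceeds $1/2$ at any vertex, so these functions form an isolating family. Finally, $\cE(h^a)\le4\cE(g^a)$.
\end{proof}

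\subsubsection{Mixing the Alternatives}

Take the zero signal as a reference. The divergence vector of an alternative $\lambda$ is $k(\lambda)\triangleq(\lambda_a^2/2)_{a\in\cA}$. One player chooses sampling proportions $\omega$ on $\cA$, the other chooses $\lambda$, and the payoff is the information per round, $\omega\transpose k(\lambda)$. The payoff is linear in $k(\lambda)$. As in~\cite{kg20}, a single point of the convex hull of the divergence vectors therefore bounds the value of the game by its largest coordinate. The next lemma produces such a point.

\begin{lemma}\label{lem:mix}
Let $\kappa$ be an isolation constant and let $C\ge\max\{4,2^{1/p}\kappa\}$. Let $1\le n<K$ and $0<\varepsilon\le s_n/C$. There are $m\ge\max\{2,n/2\}$ signals $\lambda^1,\dots,\lambda^m\in\cM_R^o$ with entries in $[-\varepsilon,\varepsilon]$, and disjoint nonempty sets $B_1,\dots,B_m\subseteq\cA$, such that
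\begin{enumerate}
\item[(i)] $\lambda^i_*-\lambda^i_a=\varepsilon$ for every arm $a\notin B_i$;
\item[(ii)] for every arm $a$, at most two of the numbers $\lambda^1_a,\dots,\lambda^m_a$ are nonzero.
\end{enumerate}
In particular, every coordinate of $\frac1m\sum_ik(\lambda^i)$ is at most $\varepsilon^2/m$.
\end{lemma}

\begin{proof}
Let $S$ attain $s_n$, and apply~\eqref{eq:iso} with $s=s_n/R$. By Markov's inequality, more than half of the $n+1$ functions have seminorm at most $2^{1/p}\kappa/s\le CR/s_n$. When $p=\infty$, all of them do. Call these functions $h^1,\dots,h^m$. Since $m>(n+1)/2$, we have $m\ge\max\{2,n/2\}$.

Let $B_i$ be the set of arms in the support of $h^i$, and let $\lambda^i=\varepsilon(h^i-h^i_o)$. Then $\lambda^i_o=0$, $\norm{\lambda^i}\le R$ and $|\lambda^i_a|\le\varepsilon\le1/2$. Property (i) holds because $h^i$ takes its maximal value $1$ at an arm. Property (ii) holds because at most one $h^i$ is nonzero at $a$ and at most one is nonzero at $o$.
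\end{proof}

\subsubsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}

The value of $C$ in the theorem is admissible in Lemma~\ref{lem:mix}. This follows from Lemma~\ref{lem:foster} in the Laplacian setting and from Theorem~\ref{thm:iso} below in general. Let $n$ attain the maximum in $\Psi_T$ and put $\varepsilon=\Psi_T/(CT)$. Then $\varepsilon\le s_n/C$, so Lemma~\ref{lem:mix} applies. Also $\varepsilon^2\le n/(16T)$, which gives
\begin{equation}\label{eq:eps}
T\varepsilon^2/m\le1/8 .
\end{equation}

We conclude by the usual change of measure~\cite{auer}. Fix a strategy. Let $\P_0$ and $\P_i$ be the laws of the history and the recommendation under the signals $0$ and $\lambda^i$. Let $T\omega_a$ be the expected number of pulls of arm $a$ under $\P_0$. The chain rule gives $\KL(\P_0,\P_i)=T\omega\transpose k(\lambda^i)$. By Lemma~\ref{lem:mix} and~\eqref{eq:eps}, the average of these divergences is at most $1/8$. The inequalities of Pinsker and Jensen yield
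\begin{equation}\label{eq:tv}
\frac1m\sum_{i=1}^m\TV(\P_0,\P_i)\le\frac14 .
\end{equation}
Since the sets $B_i$ are disjoint and $m\ge2$,
\[
\frac1m\sum_{i=1}^m\P_i(\hat A\in B_i)\le\frac1m+\frac14\le\frac34 .
\]
Hence $\P_i(\hat A\notin B_i)\ge1/4$ for some $i$. By (i), the expected simple regret under $\lambda^i$ is at least $\varepsilon/4=\Psi_T/(4CT)$. \qed

\subsection{Isolating Families - General Setting}

The proof of Lemma~\ref{lem:foster} relies on the linearity of harmonic extension, which fails for other energies. The conclusion nevertheless remains true.

\begin{theorem}\label{thm:iso}
For every $p\in[1,\infty]$, every seminorm that satisfies our assumptions has isolation constant $1800$.
\end{theorem}

\begin{remark}
For total variation on a graph, a statement of this kind can be read from a Gomory--Hu tree~\cite{gh}. Kalman and Krauthgamer~\cite{kk} extend Foster's theorem to other exponents as bounds on a sum over the edges of a graph, whereas we need an arbitrary subset of the vertices. Our proof selects a subset of maximal density for a slowly varying weight. This device comes from the sublinear expanders of Koml\'os and Szemer\'edi~\cite{ks}. Sweeping the level sets of a potential to find a cheap split also appears in the resistance clustering of Alev et al.~\cite{alev}. We have not optimized the constant.
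\end{remark}

After multiplying the seminorm by $s/2$, we may assume that $s=2$. Fix a set $S$ with $\rho(a,b)\ge2$ for all distinct $a,b\in S$. We must bound the left side of~\eqref{eq:iso} by $900$.

\subsubsection{Two Ways to Build Isolating Families}

Write $f_+=f\vee0$ and $f_-=(-f)\vee0$. Taking $g$ constant in our assumption shows that clipping a function to an interval does not increase its seminorm. For $p<\infty$, \eqref{eq:sub} also gives
\begin{equation}\label{eq:basic}
\cE(f_+)+\cE(f_-)\le\cE(f),\qquad \cE(f\wedge g)\le\cE(f)+\cE(g).
\end{equation}
The first construction is efficient for small sets.

\begin{lemma}\label{lem:small}
Every nonempty $W\subseteq S$ has an isolating family with $\cE(h^a)\le|W|-1$ for all $a\in W$ if $p<\infty$, and with $\norm{h^a}\le1$ for all $a\in W$ if $p=\infty$.
\end{lemma}

\begin{proof}
For a singleton, take the constant function $1$. Otherwise, let $a\ne b$ be points of $W$. If $\rho(a,b)$ is finite, then $f_a-f_b$ vanishes on the kernel of the seminorm, and the supremum defining $\rho(a,b)$ is attained, by compactness in the quotient space. So whether $\rho(a,b)$ is finite or not, scaling, shifting and clipping give $f^{ab}:V\to[-1,1]$ with $f^{ab}_a=1$, $f^{ab}_b=-1$ and $\norm{f^{ab}}\le1$. Choose these functions so that $f^{ba}=-f^{ab}$, and put
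\[
h^a=\bigwedge_{b\in W\setminus\{a\}}(f^{ab})_+ .
\]
The supports are disjoint because $h^a\le(f^{ab})_+$ and $h^b\le(f^{ab})_-$. The bound follows from~\eqref{eq:basic}, or directly from the assumption when $p=\infty$.
\end{proof}

This proves Theorem~\ref{thm:iso} for $p=\infty$, so from now on $p<\infty$. Let $M(U)$ be the minimum of $\sum_{a\in U}\cE(h^a)$ over all isolating families for $U$, with $M(\emptyset)=0$. The minimum exists by compactness. The second construction merges the families of two overlapping sets.

\begin{lemma}\label{lem:split}
For every $U\subseteq V$, every $f\in\mathbb R^V$ and all real numbers $y<x$,
\[
M(U)\le M\big(U\cap\{f\ge y\}\big)+M\big(U\cap\{f<x\}\big)+\Big(\frac2{x-y}\Big)^p\cE(f).
\]
\end{lemma}

\begin{proof}
We first show that if $g^1,\dots,g^\ell\ge0$ have disjoint supports and $\varphi\ge0$, then
\begin{equation}\label{eq:uncross}
\sum_{i=1}^\ell\cE(g^i\wedge\varphi)\le\cE(\varphi)+\sum_{i=1}^\ell\cE(g^i).
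\end{equation}
Let $\varphi^0=\varphi$ and $\varphi^i=\varphi^{i-1}\vee g^i$. The supports being disjoint, $g^i\wedge\varphi^{i-1}=g^i\wedge\varphi$. Thus~\eqref{eq:sub} gives $\cE(g^i\wedge\varphi)\le\cE(g^i)+\cE(\varphi^{i-1})-\cE(\varphi^i)$. Summing over $i$ proves~\eqref{eq:uncross}.

Let $U_1=U\cap\{f\ge y\}$ and $U_2=U\cap\{f<x\}$, so that $U=U_1\cup U_2$. Take optimal families $(g^a)_{a\in U_1}$ and $(\tilde g^a)_{a\in U_2}$. Let $\theta$ be the function $(2f-x-y)/(x-y)$ clipped to $[-1,1]$. It equals $1$ on $U_1\setminus U_2$ and $-1$ on $U_2\setminus U_1$. Define
\[
h^a=\begin{cases}
g^a\wedge\theta_+ & \text{if }a\in U_1\setminus U_2,\\
\tilde g^a\wedge\theta_- & \text{if }a\in U_2\setminus U_1,\\
g^a\wedge\tilde g^a & \text{if }a\in U_1\cap U_2 .
\end{cases}
\]
Then $h^a_a=1$. If distinct points $a,b$ are both in $U_1$ or both in $U_2$, then $h^a$ and $h^b$ inherit disjoint supports from the corresponding family. Otherwise they inherit them from $\theta_+$ and $\theta_-$. By~\eqref{eq:uncross} and~\eqref{eq:basic},
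\[
\sum_{a\in U}\cE(h^a)\le M(U_1)+M(U_2)+\cE(\theta_+)+\cE(\theta_-)\le M(U_1)+M(U_2)+\cE(\theta).
\]
It remains to note that $\cE(\theta)\le(2/(x-y))^p\,\cE(f)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:iso}}

Let $\beta=24/25$ and $c=2/25$. For $j\ge1$, put $\chi(j)=1-\beta j^{-1/(3p)}$. This function is increasing and takes values in $[1/25,1)$. Let $D\ge0$ be the smallest number such that
\begin{equation}\label{eq:D}
M(W)\le D^p\,|W|\,\chi(|W|)^p\qquad\text{for all nonempty }W\subseteq S .
\end{equation}
Since $M(S)\le D^p|S|$, it suffices to prove that $D\le900$. Assume that $D>0$. Let $U$ attain equality in~\eqref{eq:D}, and write $N=|U|$ and $J=\lceil8^p\rceil$.

If $N<J$, then Lemma~\ref{lem:small} gives $M(U)\le N(N-1)\le8^pN$, so $D\le8\cdot25=200$. Suppose now that $N\ge J$.

\paragraph{A function with small support.} Apply Lemma~\ref{lem:small} to any $J$ points of $U$. The $J$ supports are disjoint, so one of them contains at most $N/J$ points of $U$. Let $f$ be the corresponding function. It satisfies $\cE(f)\le J-1\le8^p$, and it equals $1$ at a point of $U$. For $x\in(0,1]$ define
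\[
j(x)=|U\cap\{f\ge x\}|,\qquad z(x)=j(x)^{1/(3p)} .
\]
We have $1\le j(x)\le N/8^p$, and hence
\begin{equation}\label{eq:z}
1\le z(x)\le\tfrac12N^{1/(3p)} .
\end{equation}

\paragraph{Choice of two levels.} Fix $x\in(0,1]$ that maximizes $xz(x)$. The maximum is attained at one of the positive values of $f$ on $U$. Write $z=z(x)$. Comparison with the level $1$ gives $x\ge1/z$. Put $y=xz/(z+c)$. By the choice of $x$, and since $z\ge1$,
\begin{equation}\label{eq:levels}
z(y)\le\frac{xz}y=z+c,\qquad x-y=\frac{cx}{z+c}\ge\frac c{(1+c)z^2}.
\end{equation}
As $16(1+c)/c=216$, it follows that $(2/(x-y))^p\,\cE(f)\le(216z^2)^p$.

\paragraph{Splitting the extremal set.} Apply Lemma~\ref{lem:split} to $U$ and $f$ at the levels $y<x$. The two subsets have $j(y)\ge1$ and $N-j(x)\ge1$ points. Bounding both by~\eqref{eq:D}, and using $\chi(N-j(x))\le\chi(N)$, we obtain
\[
D^pN\chi(N)^p\le D^pj(y)\,\chi(j(y))^p+D^p\big(N-j(x)\big)\chi(N)^p+(216z^2)^p .
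\]
This rearranges to
\[
j(x)\,\chi(N)^p\le j(y)\,\chi(j(y))^p+(216z^2/D)^p .
\]
The $p$-th root is subadditive, so
\begin{equation}\label{eq:root}
z^3\chi(N)\le z(y)^3-\beta z(y)^2+216z^2/D .
\end{equation}
By~\eqref{eq:z}, $\chi(N)\ge1-\beta/(2z)$, so the left side is at least $z^3-\beta z^2/2$. The function $u^3-\beta u^2$ is increasing for $u\ge1$. Therefore~\eqref{eq:levels} gives
\begin{align*}
z(y)^3-\beta z(y)^2&\le(z+c)^3-\beta(z+c)^2\\
&=z^3+(3c-\beta)z^2+c(3c-2\beta)z+c^2(c-\beta)\\
&\le z^3+(3c-\beta)z^2 .
\end{align*}
Substituting both bounds in~\eqref{eq:root} and dividing by $z^2$ leaves $216/D\ge\beta/2-3c=6/25$. Thus $D\le900$. \qed

\section{Minimax Optimal Algorithm}\label{sec:algo}

The strategy \RMOSS{} (Algorithm~\ref{alg}) uses the graph only before the first round. It has two parts.

\paragraph{Selection rule.} Arms $v_1,v_2,\dots$ are selected by the farthest-point traversal of Gonzalez~\cite{gonzalez}. The covering radius of the first $n$ arms is
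\[
r_n\triangleq\max_{a\in\cA}\min_{i\le n}d(a,v_i),
\]
and $v_{n+1}$ attains this maximum. Selection stops at the first $n$ such that $Tr_n\le\sqrt{nT}$. This happens for some $n\le K$, because $r_K=0$.

\paragraph{Sampling rule.} We run MOSS~\cite{moss} on the selected arms. On $n$ arms with $1$-subgaussian noise and gaps $\Delta_i$, its regret is at most $39\sqrt{nT}+\sum_i\Delta_i$ \cite[Theorem~9.1]{ls}. Our gaps are at most $2$, so this is at most $41\sqrt{nT}$ when $n\le T$. When $n>T$, the same bound holds because every strategy has regret at most $2T$.

\begin{algorithm}[t]
\caption{\RMOSS}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} metric $d$, horizon $T$
\STATE Choose any arm $v_1$ and set $n=1$
\WHILE{$Tr_n>\sqrt{nT}$}
\STATE Choose $v_{n+1}\in\arg\max_{a\in\cA}\min_{i\le n}d(a,v_i)$ and increase $n$ by one
\ENDWHILE
\STATE Run MOSS on $\{v_1,\dots,v_n\}$ for $T$ rounds
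\end{algorithmic}
\end{algorithm}

The next proposition completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:upper}
For every $\mu\in\Lip$, the regret of \RMOSS{} is at most $60\Psi_T$.
\end{proposition}

\begin{proof}
The radii $r_j$ are nonincreasing, so $v_1,\dots,v_{j+1}$ are at pairwise distances at least $r_j$. Hence $r_j\le s_j$ for $j<K$. Let $n$ be the final number of selected arms. Since $\mu\in\Lip$, one of them has mean at least $\mu_*-r_n$.

If $n=1$, the regret is at most $Tr_1=\min\{Tr_1,\sqrt T\}\le\Psi_T$. If $n\ge2$, then $Ts_{n-1}\ge Tr_{n-1}>\sqrt{(n-1)T}$, so $\Psi_T\ge\sqrt{(n-1)T}\ge\sqrt{nT/2}$. The regret is then at most
\[
Tr_n+41\sqrt{nT}\le42\sqrt{nT}\le42\sqrt2\,\Psi_T\le60\Psi_T .\qedhere
\]
\end{proof}

\subsection{Other Reward Models}\label{sec:other}

Lemma~\ref{lem:mix} and the selection rule also apply without Gaussian noise. We give two instances.

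In the \emph{adversarial model}, the environment fixes in advance signals $\mu^1,\dots,\mu^T\in\cM$, together with reward laws on $[-1,1]$ that have these means. The regret is $\max_a\sum_t\mu^t_a-\E\sum_t\mu^t_{A_t}$. Recent bounds for adversarial kernel bandits~\cite{iwazaki,zhang} are optimal only up to logarithmic factors.

In the \emph{heavy-tailed model} with exponent $q\in(1,2]$, the signal $\mu\in\cM$ is fixed. The rewards of arm $a$ are independent draws from an arbitrary law with mean $\mu_a$ and $q$-th absolute moment at most $1$.

\begin{theorem}\label{thm:other}
Let $\cM_R^o\subseteq\cM\subseteq\Lip$. In the adversarial model, the minimax regret is of order $\Psi_T$, with universal constants. In the heavy-tailed model it is of order
\[
\Psi_{T,q}\triangleq\max_{1\le n<K}\min\big\{Ts_n,\ n^{1-1/q}T^{1/q}\big\},
\]
with constants that depend only on $q$.
\end{theorem}

\begin{proof}
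\emph{Adversarial model.} Replace MOSS by INF, whose regret on $n$ arms with rewards in $[-1,1]$ is $O(\sqrt{nT})$~\cite{moss}. The selected arm nearest to the best fixed arm loses at most $r_n$ in mean in every round. The proof of Proposition~\ref{prop:upper} therefore applies.

For the lower bound, use a constant sequence of signals and rewards in $\{-1,1\}$. The divergence from mean $0$ to mean $u$ is $-\frac12\log(1-u^2)\le u^2$ for $|u|\le1/2$. Hence~\eqref{eq:tv} still holds with $\varepsilon=\Psi_T/(2CT)$, and the regret is at least $T\varepsilon/4$.

\emph{Heavy-tailed model.} Put $\phi(n)=n^{1-1/q}T^{1/q}$. Under our moment condition, Robust MOSS has regret $O_q(\phi(n))$ on $n\le T$ arms~\cite{wei}, and this bound is trivial for $n>T$. Stop the selection at the first $n$ with $Tr_n\le\phi(n)$. Since $\phi(n)\le\sqrt2\,\phi(n-1)$ for $n\ge2$, the proof of Proposition~\ref{prop:upper} gives regret $O_q(\Psi_{T,q})$.

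For the lower bound we use two-point laws, as in~\cite{bcl}. Let $n$ attain $\Psi_{T,q}$, apply Lemma~\ref{lem:mix} with $\varepsilon=\Psi_{T,q}/(CT)$, and put $Q=\varepsilon^{-1/(q-1)}\ge1$. Under $\lambda^i$, let arm $a$ pay $\mathrm{sign}(\lambda^i_a)Q$ with probability $|\lambda_a^i|/Q$, and $0$ otherwise. Its $q$-th absolute moment is at most $\varepsilon Q^{q-1}=1$. Under the zero signal, let all rewards be $0$. With the same internal randomness, the two runs agree until the first nonzero reward. Thus $\TV(\P_0,\P_i)\le T\sum_a\omega_a|\lambda^i_a|/Q$. By (ii),
\[
\frac1m\sum_{i=1}^m\TV(\P_0,\P_i)\le\frac{2T\varepsilon^{q/(q-1)}}m\le\frac{2n}{16m}\le\frac14,
\]
where we used $\varepsilon\le\frac14(n/T)^{1-1/q}$ and $q/(q-1)\ge2$. This is~\eqref{eq:tv}, so the regret is again at least $T\varepsilon/4$.
\end{proof}

\section{Effect of the Graph on the Regret}\label{sec:graph}

\subsection{Two Examples}

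\paragraph{Total variation.} Let $p=1$ on a connected graph with $V=\cA$. The total variation of $f$ is the integral over $x$ of the weight of the cut $\{f>x\}$. Hence $1/\rho(a,b)$ is the weight of a minimum cut between $a$ and $b$. Let $c_1\le\dots\le c_{K-1}$ be the edge weights of a Gomory--Hu tree~\cite{gh}, in which this cut weight is the smallest weight on the path from $a$ to $b$. Deleting the $n$ lightest tree edges leaves $n+1$ components, whose representatives have pairwise minimum cuts at most $c_n$. Conversely, among any $n+1$ vertices, two stay connected after the $n-1$ lightest edges are deleted. So $s_n=\min\{2,R/c_n\}$, and
\[
\Reg_T(\cM_R)\asymp\max_{1\le n<K}\min\big\{T,\ RT/c_n,\ \sqrt{nT}\big\}.
\]

\paragraph{Square grid.} On the square grid with $K$ vertices and unit weights, the effective resistance between vertices at graph distance $\ell$ is of order $\log(1+\ell)$ \cite[Chapter~2]{lp}. In the Laplacian setting this gives $s_n\asymp\min\{1,R\sqrt{\log(2K/n)}\}$. Maximizing over $n$ yields
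\[
\Reg_T(\cM_R)\asymp\min\bigg\{T,\ \sqrt{KT},\ RT\sqrt{\log\Big(2+\frac K{1+R^2T}\Big)}\bigg\}.
\]

\subsection{Comparison with Effective Dimensions}

The effective dimensions of~\cite{valko14,kocakjmlr} depend on the graph only through the eigenvalues of $\cL$. No such quantity can describe the regret, even up to logarithmic factors.

\begin{proposition}\label{prop:cospectral}
For every $T\ge2$ there are two weighted graphs with the same Laplacian eigenvalues that have the following property. For every $\gamma\in[0,1]$, under the constraint $\mu\transpose(\cL+\gamma I)\mu\le1$, the minimax regret is at most $60T^{3/4}$ on the first graph and at least $T/64$ on the second.
\end{proposition}

\begin{proof}
Let $K=T^2$. The first graph is the path on $\{1,\dots,K\}$ with all weights equal to $K$. Here $\rho(a,b)^2\le|a-b|/K$, so $s_n\le n^{-1/2}$. A minimum is at most the geometric mean, and thus $\Psi_T\le T^{3/4}$. The Laplacian eigenvalues are
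\[
\sigma_j=4K\sin^2\Big(\frac{\pi j}{2K}\Big)\le\frac{\pi^2j^2}K,\qquad 0\le j<K .
\]
Let $P_j$ be the orthogonal projection onto the vectors that are supported on $\{j,\dots,K\}$ and sum to zero. It is the Laplacian of a uniformly weighted clique on this set. Therefore $\cL'=\sum_{j=1}^{K-1}(\sigma_j-\sigma_{j-1})P_j$ is the Laplacian of a second graph. The ranges of the $P_j$ are nested and have dimensions $K-j$, so $\cL'$ has eigenvalues $\sigma_0,\dots,\sigma_{K-1}$.

For $a\le T$, only the terms with $j\le a$ contribute to $\cL'_{a,a}$. Hence $\cL'_{a,a}+\gamma\le\sigma_a+1\le\pi^2+1<16$. The indicator of $a$ then shows that $\rho(a,b)\ge1/4$ for all $b\ne a$. The set $\{1,\dots,T+1\}$ gives $s_T\ge1/4$, so $\Psi_T\ge T/4$. Both claims now follow from Theorem~\ref{thm:main} with $C=4$.
\end{proof}

The effective dimension of Ma and Scarlett~\cite{ma26} does take the eigenvectors into account. Let $\Lambda=\cL+\gamma I$ with $\gamma>0$, and let $\cM=\{\mu:\mu\transpose\Lambda\mu\le R^2\}$. This is the unit ball of the kernel $R^2\Lambda^{-1}$. As they do, assume that the diagonal of the kernel is at most $1$, so that $\cM\subseteq[-1,1]^K$. Let $\omega$ be a probability vector that maximizes the determinant of $H=T\,\mathrm{diag}(\omega)+\Lambda/R^2$. Their effective dimension is $d_T=T\sum_a\omega_a(H^{-1})_{a,a}$, and their finite-domain lower bound reads
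\[
\Reg_T(\cM)\ge\tfrac1{16}\min\{1,s_1\}\sqrt{Td_T}.
\]
On every graph, the rate $\sqrt{Td_T}$ can be achieved with no logarithmic loss.

\begin{proposition}\label{prop:dT}
In this setting, $\Psi_T\le9\sqrt{Td_T}$. Hence the regret of \RMOSS{} is at most $540\sqrt{Td_T}$.
\end{proposition}

\begin{proof}
The derivative of $\log\det H$ with respect to $\omega_a$ is $T(H^{-1})_{a,a}$. Optimality on the simplex therefore gives $T(H^{-1})_{a,a}\le d_T$ for every arm $a$.

Take the signals from the proof of the lower bound, with $\varepsilon=\Psi_T/(4T)$. By Lemma~\ref{lem:mix} and~\eqref{eq:eps}, one of them, say $\lambda$, satisfies $T\sum_a\omega_a\lambda_a^2\le1/4$. Thus $\lambda\transpose H\lambda\le5/4$. By (i) and $m\ge2$, two arms differ by $\varepsilon$ under $\lambda$, so $|\lambda_a|\ge\varepsilon/2$ for some arm $a$. The Cauchy--Schwarz inequality gives
\[
\frac{\varepsilon^2}4\le\lambda_a^2\le(H^{-1})_{a,a}\,\lambda\transpose H\lambda\le\frac{5d_T}{4T}.
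\]
Therefore $\Psi_T=4T\varepsilon\le4\sqrt{5Td_T}\le9\sqrt{Td_T}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{alev} V.~L. Alev, N.~Anari, L.~C. Lau and S.~Oveis Gharan. Graph clustering using effective resistance. In \emph{ITCS}, 2018.

\bibitem{moss} J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem{bcl} S.~Bubeck, N.~Cesa-Bianchi and G.~Lugosi. Bandits with heavy tail. \emph{IEEE Transactions on Information Theory}, 59(11), 2013.

\bibitem{camilleri} R.~Camilleri, J.~Katz-Samuels and K.~Jamieson. High-dimensional experimental design and kernel bandits. In \emph{ICML}, 2021.

\bibitem{cipriani} F.~Cipriani and G.~Grillo. Nonlinear Markov semigroups, nonlinear Dirichlet forms and applications to minimal surfaces. \emph{Journal f\"ur die reine und angewandte Mathematik}, 562, 2003.

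\bibitem{degenne} R.~Degenne, W.~M. Koolen and P.~M\'enard. Non-asymptotic pure exploration by solving games. In \emph{NeurIPS}, 2019.

\bibitem{kron} F.~D\"orfler and F.~Bullo. Kron reduction of graphs with applications to electrical networks. \emph{IEEE Transactions on Circuits and Systems I}, 60(1), 2013.

\bibitem{foster} R.~M. Foster. The average impedance of an electrical network. In \emph{Reissner Anniversary Volume: Contributions to Applied Mechanics}, 1949.

\bibitem{gh} R.~E. Gomory and T.~C. Hu. Multi-terminal network flows. \emph{Journal of the SIAM}, 9(4), 1961.

\bibitem{gonzalez} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science}, 38, 1985.

\bibitem{herbster} M.~Herbster and G.~Lever. Predicting the labelling of a graph via minimum $p$-seminorm interpolation. In \emph{COLT}, 2009.

\bibitem{iwazaki} S.~Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.

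\bibitem{kk} L.~Kalman and R.~Krauthgamer. Flow metrics on graphs. arXiv:2112.06916, 2021.

\bibitem{ksu} R.~Kleinberg, A.~Slivkins and E.~Upfal. Multi-armed bandits in metric spaces. In \emph{STOC}, 2008.

\bibitem{kg20} T.~Koc\'ak and A.~Garivier. Best arm identification in spectral bandits. In \emph{IJCAI}, 2020.

\bibitem{kocakjmlr} T.~Koc\'ak, R.~Munos, B.~Kveton, S.~Agrawal and M.~Valko. Spectral bandits. \emph{Journal of Machine Learning Research}, 21(218), 2020.

\bibitem{ks} J.~Koml\'os and E.~Szemer\'edi. Topological cliques in graphs II. \emph{Combinatorics, Probability and Computing}, 5(1), 1996.

\bibitem{ls} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{lp} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{ma26} C.~Ma and J.~Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

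\bibitem{singh} S.~Singh. Continuum-armed bandits: a function space perspective. In \emph{AISTATS}, 2021.

\bibitem{thaker} P.~K. Thaker, M.~Malu, N.~Rao and G.~Dasarathy. Maximizing and satisficing in multi-armed bandits with graph information. In \emph{NeurIPS}, 2022.

\bibitem{valko13} M.~Valko, N.~Korda, R.~Munos, I.~Flaounas and N.~Cristianini. Finite-time analysis of kernelised contextual bandits. In \emph{UAI}, 2013.

\bibitem{valko14} M.~Valko, R.~Munos, B.~Kveton and T.~Koc\'ak. Spectral bandits for smooth graph functions. In \emph{ICML}, 2014.

\bibitem{wei} L.~Wei and V.~Srivastava. Minimax policy for heavy-tailed bandits. \emph{IEEE Control Systems Letters}, 5(4), 2021.

\bibitem{zhang} Y.-J. Zhang, H.~Qiu, J.~Scarlett and K.~Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.

\end{thebibliography}
\end{document}
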